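# An Online Algorithm for Shallow and Nearly Pure Cluster Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Online clustering algorithms rotate their trees for two reasons: to keep them pure and to keep them shallow. The two goals conflict, and this paper determines by how much. We prove that the depth needed to guarantee dendrogram purity $1-\varepsilon$ on $N$ separable points, when the number of clusters is unknown, is $(1+o(1))\sqrt{2/\varepsilon}\,\ln(N\sqrt\varepsilon)$ as $\varepsilon\to0$ and $N\sqrt\varepsilon\to\infty$. We introduce LARCH, a deterministic online algorithm that comes within any fixed factor greater than one of this depth in every arrival order. It uses one nearest neighbor query and an amortized constant number of rotations per point. We also determine the optimal average leaf depth up to a constant factor, and we show that a linear number of rotations is necessary.

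## 1 Introduction

Cluster trees are useful when the number of clusters is large and unknown. One tree represents clusterings at many resolutions, and if it is shallow, any point can be reached from the root in a few steps.

The PERCH algorithm of Kobren, Monath, Krishnamurthy and McCallum [9] pursues both benefits online. Its masking rotations give perfect *dendrogram purity* on separable data. Its balance rotations shorten the tree, but they are applied only when they cannot harm purity, and they come with no bound on depth. This is unavoidable, since perfect purity can force depth $N-1$. We ask how much purity must be given up for the tree to become shallow.

This paper answers the question, including the leading constant. When $\log N\ll D\ll N$, the best purity that can be guaranteed at depth $D$ is
$$1-(2+o(1))\left(\frac{\ln(N/D)}{D}\right)^{2}.$$
The loss is quadratic, so doubling the depth divides the impurity by about four.

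The upper bound comes from a new online algorithm, LARCH. It keeps a pure but possibly deep reference tree, and it outputs a shallow copy in which long paths are regrouped into blocks. Maintaining the copy takes $O(N)$ rotations, with a constant that does not depend on the target purity. The algorithm also has a guarantee without separability: for any ground truth, a copy of depth $O(\log N/\sqrt\varepsilon)$ loses only $O(\sqrt\varepsilon)$ purity relative to the reference tree.

We complement the algorithm with lower bounds on depth, average depth and rotations. All three hold for points on a line. The first two apply to offline algorithms, and the last two apply to randomized ones.

## 2 The Shallow Clustering Problem

A dataset $X$ consists of $N$ points in a metric space. A *cluster tree* is a rooted tree with leaf set $X$ in which every internal node has two children. We identify a node $v$ with the set of leaves below it and call $|v|$ its size. The *depth* of a tree is the largest number of edges from the root to a leaf. We write $\log$ for the base 2 logarithm. All implicit constants are absolute.

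**Definition 1 (Dendrogram purity [7, 9]).** The *loss* of a set $C$ in a tree $S$ is
$$\mathrm{loss}(C)=\sum_{\{x,y\}\subseteq C}\frac{|\mathrm{LCA}(x,y)\setminus C|}{|\mathrm{LCA}(x,y)|},$$
where the sum is over pairs of distinct points and LCA is the least common ancestor. For a clustering $\mathcal C$ that does not consist entirely of singletons,
$$\mathrm{DP}(S,\mathcal C)=1-\frac{\sum_{C\in\mathcal C}\mathrm{loss}(C)}{\sum_{C\in\mathcal C}\binom{|C|}{2}}.$$

**Definition 2 (Separability [9]).** A clustering is *separable* if, for some $\tau\ge0$, all distances within clusters are at most $\tau$ and all distances between clusters exceed $\tau$.

A dataset can have many separable clusterings. An algorithm that sees only the points cannot tell which one is the ground truth, so a deterministic guarantee must cover all of them.

**Definition 3 ($\varepsilon$-pure tree).** A tree $S$ is *$\varepsilon$-pure* if $\mathrm{DP}(S,\mathcal C)\ge1-\varepsilon$ for every separable clustering $\mathcal C$. Let $D(N,\varepsilon)$ be the least $D$ such that every dataset of $N$ points has an $\varepsilon$-pure tree of depth at most $D$.

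**Fact 1.** $D(N,0)=N-1$.

*Proof.* Take the points $4,4^2,\dots,4^N$. Any prefix, with the remaining points as singletons, is a separable clustering. A set of loss zero is a node, so every prefix is a node. ∎

From now on $0<\varepsilon<1$ and
$$h=\sqrt{\varepsilon/2}.$$

In the online setting, each new point is *attached*, meaning that it becomes the sibling of an existing node. The algorithm may then perform *rotations*. As in [9], a rotation exchanges a node with its aunt, and it can be undone by another rotation. If the new leaf had to start beside its nearest neighbor, as in PERCH, walking it to its place would add at most twice the depth in rotations.

## 3 Tree Construction

We first describe a pure tree and then show how to flatten it at little cost.

### 3.1 Preliminaries

The *reference tree* $T$ grows by attachments alone. Its nodes carry labels, and leaves have label 0. Suppose that $x$ arrives and that its nearest earlier point $y$ is at distance $\ell$. Let $u$ be the highest ancestor of $y$, possibly $y$ itself, with label at most $\ell$. Attach $x$ as the sibling of $u$ and give their new parent the label $\ell$. Labels then never decrease toward the root.

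**Fact 2.** Every cluster of a separable clustering is a node of $T$.

*Proof.* Let $\tau$ be the threshold of the clustering. We show by induction that the maximal nodes with label at most $\tau$ are the clusters restricted to the points seen so far. Let $Z$ be the maximal such node containing $y$.

If $\ell\le\tau$, then $x$ and $y$ share a cluster and $u\subseteq Z$. The attachment replaces $Z$ by $Z\cup\{x\}$. If $\ell>\tau$, then $x$ is the first point of its cluster and $u\supseteq Z$. The attachment adds the maximal node $\{x\}$ and changes no other. ∎

The *heavy child* of an internal node $v$ of $T$ is its larger child. In a tie we keep the previous choice, and a new node starts with $u$ as its heavy child. The subtree at the other child is the *side tree* $B(v)$, and $\mu(v)\le|v|/2$ is its size. Neither $|v|$ nor $\mu(v)$ decreases as points arrive.

A *stretch* $J$ is a sequence of internal nodes $v_1,\dots,v_m$, each the heavy child of the next. Its *top* is $v_m$, and its *base* is the heavy child of $v_1$. We write $a(J)$ for the size of the base, and define its *weight* and number of *cross pairs* by
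$$W(J)=\sum_i\mu(v_i),\qquad \mathrm{cross}(J)=\sum_{i<j}\mu(v_i)\mu(v_j).$$
The top has size $a(J)+W(J)$.

### 3.2 Regrouping and Purity

**Definition 4 (Regrouping).** Partition the internal nodes of $T$ into stretches, called *blocks*. In each block, give the top two children: the base, and any binary tree assembled from the side trees of the block. The result $S$ is a *regrouping* of $T$.

In words, the side trees of a block are joined to one another before they are joined to the base. Tops, bases and roots of side trees remain nodes of $S$. A block with one node changes nothing.

**Fact 3.** Let $S$ be a regrouping of $T$.

1. If $\mathrm{cross}(J)\le h^2a(J)^2$ for every block $J$, then every node $C$ of $T$ has loss at most $\varepsilon\binom{|C|}2$ in $S$. In particular, $S$ is $\varepsilon$-pure.
2. If $W(J)\le\beta a(J)$ for every block $J$ with at least two nodes, then $\mathrm{DP}(S,\mathcal C)\ge \mathrm{DP}(T,\mathcal C)-2\beta$ for every clustering $\mathcal C$.

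*Proof.* (1) Let $C$ lie in a block $J$ with base $A$ and top $Z$. Put $U=C\setminus A$ and $V=Z\setminus C$. Pairs inside $A$, or inside one side tree, contribute no loss. Pairs between $A$ and $U$ have LCA $Z$ and contribute $|A||U||V|/|Z|\le|U||V|$ in total. Each remaining pair is a cross pair inside $U$ and contributes at most 1. Hence
$$\mathrm{loss}(C)\le\mathrm{cross}(J)\le\varepsilon|A|^2/2\le\varepsilon\tbinom{|C|}2,$$
since $|C|\ge|A|+1$. The last claim follows from Fact 2.

(2) Fix $C\in\mathcal C$ and a block with at least two nodes. Let $a$ be the size of its base. Suppose that $C$ has $c$ points in the base and $c'\le\beta a$ points in the side trees. The pairs of $C$ whose LCA in $T$ lies in this block are of two kinds.

There are $P_1=cc'$ pairs with one point in the base. Their LCA is replaced by a superset at most $1+\beta$ times as large, so each loses at most $\beta$ in purity. There are $P_2\le c'^2/2$ other pairs. Each has purity at most $(c+c')/a$ in $T$, so together they lose at most $\beta P_1/2+\beta P_2$. The total is at most $2\beta(P_1+P_2)$. Now sum over blocks and clusters. ∎

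Part (1) explains why the loss is quadratic. A block of relative weight about $h$ disturbs an $O(h)$ fraction of the pairs of a cluster, and all but an $O(h^2)$ fraction of the pairs lose only $O(h)$.

### 3.3 Greedy Cuts

The leading constant in our depth bound comes from the following count.

**Fact 4.** For any $\lambda>0$, a stretch of weight $W$ can be cut into at most $1+W/\lambda$ blocks, each with at most $\lambda^2$ cross pairs.

*Proof.* Work upward and extend each block for as long as the constraint allows. Suppose this gives $k$ blocks. Let $W_j$ be the weight of block $j$, and let $m_j$ be the size of its first side tree. For $j<k$, block $j$ could not absorb the next node, so
$$(W_j+m_{j+1})^2-m_j^2-m_{j+1}^2>2\lambda^2.$$
By the Cauchy–Schwarz inequality,
$$W_j+m_{j+1}>\sqrt{\lambda^2+\lambda^2+m_j^2+m_{j+1}^2}\ge\lambda+\frac{m_j+m_{j+1}}2 .$$
Summing over $j<k$ gives $\sum_{j<k}W_j\ge(k-1)\lambda-m_k/2$. Since $W_k\ge m_k$, we get $W\ge(k-1)\lambda$. ∎

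## 4 Scaling

Two difficulties remain. The trees inside the blocks must be shallow, and the blocks must change rarely as points arrive. We handle both by assigning ranks to the nodes of $T$.

### 4.1 Ranks

For each $r\ge1$ we keep a set $M_r$ of *marked* internal nodes, initially empty. Deleting the edge above each member of $M_r$ divides the internal nodes into connected *$r$-pieces*. An attachment adds one node to one $r$-piece.

When an $r$-piece reaches $3\cdot2^r$ nodes, we add to $M_r$ a lowest node with at least $2^r$ descendants in that piece, counting itself. It has fewer than $2^{r+1}$ such descendants, so both resulting pieces have at least $2^r$ nodes. Marks are permanent. Thus every $r$-piece has at most $3\cdot 2^r$ nodes, and every member of $M_r$ heads a piece of at least $2^r$ nodes.

**Definition 5 (Rank).** The *rank* $\rho(v)$ is the maximum of $\lfloor\log\mu(v)\rfloor$ and all $r$ with $v\in M_r$.

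Ranks start at 0, never decrease, and satisfy $2^{\rho(v)}\le|v|$. After an attachment we apply the pending updates one at a time, each mark together with the rank increase it causes. An attachment raises $\mu(v)$ by at most one, so $\mu(v)\le2^{\rho(v)+1}$ holds even while updates are pending. The next fact holds in these intermediate states too.

**Fact 5.**

1. At most $3N/2^r$ nodes have rank at least $r$.
2. A stretch of weight $W$ has at most $1+2W/2^r$ nodes of rank $r$.
3. A stretch whose ranks are at most $r$ has weight at most $6\cdot2^r$, and hence has at most 13 nodes of rank $r$.

*Proof.* (1) The nodes of size at least $2^r$ form a tree with at most $N/2^r$ leaves. The nodes with $\mu\ge2^r$ are its branching nodes, so there are at most $N/2^r$ of them. Also $|M_s|\le N/2^s$ for each $s\ge r$.

(2) The stretch and the internal nodes of its side trees form a connected set $Z$ of exactly $W$ nodes. At most $W/2^r$ nodes of the stretch have $\mu\ge2^r$. Any other node of rank $r$ lies in $M_r$. Except for the lowest one, the members of $M_r$ on the stretch head disjoint pieces inside $Z$, so they number at most $1+W/2^r$.

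(3) Each side tree has fewer than $2^{r+1}$ internal nodes, so it contains no member of $M_{r+1}$. Neither does the stretch. Hence $Z$ lies in a single $(r+1)$-piece. ∎

### 4.2 Block Trees

Give priority to nodes of higher rank, breaking ties in favor of the lower node. For a block $J$, call its node $v$ of highest priority the *pivot*, and let $J^-$ and $J^+$ be the parts below and above $v$. We assemble the side trees as
$$F(J)=\big((F(J^-),B(v)),\,F(J^+)\big),$$
omitting empty parts. This recursion visits an interval $I$ of $J$ exactly when the neighbors of $I$ in $J$ have higher priority than every node of $I$.

**Fact 6.** Let $J$ be a block whose ranks are at most $R$.

1. The root of $B(v)$ has depth at most $26(R-\rho(v)+1)$ in $F(J)$.
2. Cutting $J$ into two blocks, or undoing such a cut, takes $O((R+1)^2)$ rotations.
3. Raising the rank of one node to $r$ takes $O((r+1)^2)$ rotations.
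4. Adding a new node of rank 0, whose side tree is the new leaf, takes one attachment and $O(1)$ rotations.

*Proof.* (1) The pivots on the way to $v$ have rank at least $\rho(v)$. Those of rank $r$ all lie in the interval of the first of them, so there are at most 13 by Fact 5(3). Each pivot adds at most two levels.

(2) Two trees assembled from the same $k$ subtrees are at most $k^2$ rotations apart. Indeed, each can be brought to a common form by lifting the first subtree until it is a child of the root and then continuing inside its sibling.

Now follow the recursion for $F(J)$ toward the cut. It meets $O(R+1)$ pivots. Each sheds its side tree and at most two subtrees $F(I)$ with $I$ on one side of the cut. By the description of visited intervals, each such $F(I)$ also occurs in the tree of the half containing $I$. So the trees before and after the cut are assembled from the base and the same $O(R+1)$ subtrees.

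(3) Let $I$ be the maximal interval around the node $v$ with ranks at most $r$. It is visited both before and after the change, and only $F(I)$ changes. Apply the argument of (2) to cut $I$ on both sides of $v$, giving $I^-$, $\{v\}$ and $I^+$. Both versions of $F(I)$ are within $O((r+1)^2)$ rotations of $((F(I^-),B(v)),F(I^+))$, which does not depend on $\rho(v)$.

(4) Let $I$ be the maximal interval of rank 0 around the new node. It has at most six nodes, and only $F(I)$ changes. If $I$ is the new node alone, the new leaf fills a part that was previously omitted, and this is an attachment. ∎

### 4.3 Segments

We apply the greedy cuts separately to short stretches. Fix an accuracy parameter $\eta\in[\varepsilon^{1/4},1]$ and set
$$\delta=\frac{h}{12\eta},\qquad\kappa=\frac{\eta^2h}{4}.$$
Since $\eta^2\ge h$, we have $12\delta\le\sqrt h\le\eta\le1$.

**Definition 6 (Segment).** An internal node $v$ is *pinned* if $2^{\rho(v)}\ge\delta|v|$, and *free* otherwise. A *segment* is a maximal stretch of free nodes.

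Suppose that every node of a stretch $J$ has $2^{\rho}<\delta|\mathrm{top}(J)|$, as in a segment. Fact 5(3) gives $W(J)\le6\delta|\mathrm{top}(J)|$, and therefore
$$|\mathrm{top}(J)|\le2a(J),\qquad W(J)\le12\delta\,a(J),\qquad \delta\, a(J)>1/2. \tag{1}$$

If an insertion changes the heavy child of $v$, then $\mu(v)\ge|v|/3$ both before and after it. So $v$ is pinned at both times, and the change affects no segment.

**Fact 7.** For any point $x$ and any $s\ge1$, the ancestors of $x$ in $T$ with sizes in $[s,2s)$ include $O(1/\delta)$ pinned nodes and meet $O(1/\delta)$ segments.

*Proof.* Moving from a side tree to its parent at least doubles the size. So the internal nodes among these ancestors form a stretch, of weight less than $2s$. A pinned node in it has a rank $r$ with $\delta s\le2^r<2s$. Summing Fact 5(2) over these $r$ gives $O(1/\delta)$. Consecutive segments in the stretch are separated by a pinned node. ∎

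## 5 LARCH

We call the algorithm LARCH, for Low-depth Approximate Regrouping of Cluster Hierarchies. It outputs a regrouping $S$ of $T$ that uses the block trees $F$. Each pinned node is a block, and each segment is a union of blocks.

To *recut* a segment $\sigma$, record $a_\sigma=a(\sigma)$ and $W_\sigma=W(\sigma)$, and apply Fact 4 with $\lambda=ha_\sigma/\sqrt{1+\eta}$. The segment becomes *stale* when
$$W(\sigma)\ge W_\sigma+\kappa a_\sigma\qquad\text{or}\qquad a(\sigma)\ge(1+\eta)a_\sigma .$$

**Algorithm 1: Insert$(x)$**

1. Attach $x$ to $T$, creating a node $w$ of rank 0, and treat $w$ as free for now. If a heavy edge joins $w$ to a node that was free before this insertion, add $w$ to the block and segment of one such node. Otherwise make $\{w\}$ a segment and recut it. Call the resulting segments *old*.
2. Compute the updated heavy children, marks, ranks and segments, but leave the ranks used by $F$ unchanged.
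3. Make every pinned node a block. Recut every segment that is stale or is not an old segment. Update $S$ by first adding all new cuts and then removing the obsolete ones.
4. Pass the rank updates to $F$ one at a time.

**Theorem 1.** Let $0<\varepsilon<1$ and $\varepsilon^{1/4}\le\eta\le1$. After any $N\ge2$ points arrive in any order, the following hold.

- (a) $S$ is $\varepsilon$-pure.
- (b) $\mathrm{DP}(S,\mathcal C)\ge\mathrm{DP}(T,\mathcal C)-\sqrt{2\varepsilon}/\eta$ for every clustering $\mathcal C$, separable or not.
- (c) The depth of $S$ is at most $(1+O(\eta))\sqrt{2/\varepsilon}\,\ln(1+N\sqrt\varepsilon)+O(1/\sqrt\varepsilon)$.
- (d) The average leaf depth of $S$ is $O\big((\eta+1/\log(2/\varepsilon))\log N/\sqrt\varepsilon\big)$.
- (e) LARCH has performed $O(N/\eta^4)$ rotations.

*Proof.* No segment is stale at the end of an insertion, and a segment gains no blocks between recuts. By Fact 4 and (1), the number of blocks in a segment $\sigma$ is therefore at most
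$$1+(1+\eta)^{3/2}\frac{W(\sigma)}{h\,a(\sigma)}=O(1/\eta). \tag{2}$$

*Purity.* At the last recut of $\sigma$, each of its blocks had at most $h^2a_\sigma^2/(1+\eta)$ cross pairs. Since then, $W(\sigma)$ has increased by one fewer than $\kappa a_\sigma$ times. Each increase added at most $W(\sigma)\le24\delta a_\sigma$ cross pairs. So each block $J$ of $\sigma$ satisfies
$$\mathrm{cross}(J)\le\Big(\frac1{1+\eta}+\frac\eta2\Big)h^2a_\sigma^2\le h^2a(J)^2 .$$
Pinned blocks have no cross pairs, so Fact 3(1) gives (a). Fact 3(2) with $\beta=12\delta$ gives (b).

*Depth.* Fix a point $x$. Its path in $S$ uses one edge for each block that contains an ancestor of $x$ in $T$. Whenever $x\in B(v)$, the path also descends through $F(J)$ for the block $J$ of $v$.

If $J$ has one node, this descent is empty. Otherwise its largest rank $R$ satisfies $2^R\le|v|$ by (1), and $2^{\rho(v)}\ge\mu(v)/2$. By Fact 6(1), the descent has length $O(\log(|v|/\mu(v)))$. These terms telescope to $O(\log N)$, so
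$$\mathrm{depth}(x)\le O(\log N)+\#\{\text{blocks containing an ancestor of }x\}. \tag{3}$$

Put $L=\ln(1+hN)$. Fewer than $1/h$ ancestors have size below $1/h$. By Fact 7, the others include $O(L/\delta)$ pinned nodes and meet $O(L/\delta)$ segments.

Of any two of these segments, the lower lies in the base or in a side tree of the upper. By (1), that side tree is no larger than the base. The intervals $(a(\sigma),a(\sigma)+W(\sigma)]$ are therefore disjoint, and they lie in $[1/(2h),N]$. Since $W(\sigma)/a(\sigma)\le\eta$,
$$\sum_\sigma\frac{W(\sigma)}{a(\sigma)}\le(1+\eta)\sum_\sigma\ln\frac{a(\sigma)+W(\sigma)}{a(\sigma)}\le(1+\eta)(L+1).$$
Combining this with (2) and (3),
$$\mathrm{depth}(x)\le(1+\eta)^{5/2}\frac{L+1}{h}+O\Big(\frac L\delta+\frac1h+\log N\Big).$$
Both $L/\delta$ and $\log N$ are $O(\eta L/h+1/h)$, which proves (c).

*Average depth.* Summed over all $x$, the count in (3) equals the total size of the tops of all blocks. By Fact 5(1), pinned nodes contribute at most
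$$\delta^{-1}\sum_v2^{\rho(v)}=O(N\log N/\delta).$$
By (1) and (2), a segment contributes at most $|\mathrm{top}(\sigma)|+O(W(\sigma)/h)$. Its top is the root, the root of a side tree, or the heavy child of a pinned node. Side trees have total size at most $N\log N$, so the tops of segments also sum to $O(N\log N/\delta)$.

Finally, a free node has $\mu(v)<2\delta|v|$. Each point therefore lies in the side trees of at most $\log N/\log(1/(2\delta))$ free nodes. Since $\delta\le\sqrt h/12$, we get $\sum_\sigma W(\sigma)=O(N\log N/\log(2/\varepsilon))$. This proves (d).

*Rotations.* Step 1 costs $O(1)$ per point by Fact 6(4). By Facts 5(1) and 6(3), the total cost of step 4 is
$$\sum_{r\ge0}\frac{3N}{2^r}\,O((r+1)^2)=O(N).$$

For step 3, put $\varphi(s)=\log^2(2+s)$. Every block that is cut lies in an old segment, and every block formed by removing a cut lies in an updated segment. In both cases the ranks used by $F$ satisfy the hypothesis of (1). This includes $w$, because it has rank 0 and the block has another node. By Fact 6(2), adding or removing the cut directly above a node $z$ costs $O(\varphi(\delta|z|))$. By (2), discarding or installing the cuts inside a segment $\sigma$ then costs
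$$O\big(\varphi(\delta a(\sigma))/\eta\big).$$
This work has three possible causes.

*(i) A node $v$ changes status between free and pinned.* A segment appears or disappears only if it contains or adjoins such a node. We charge $v$ for the cuts next to it and for these segments. There are at most four of them, and their nodes have size $O(|v|)$ by (1).

If $v$ has rank $r$ after the insertion, then $\delta(|v|-1)\le2^r$, so the charge is $O((r+1)^2/\eta)$. At any one rank, $v$ changes status at most twice: once in the insertion that gives it that rank, and once later from pinned to free. By Fact 5(1), the total charge is $O(N/\eta)$.

*(ii) A segment becomes stale through its weight.* Spread the cost over the insertions that increased $W(\sigma)$ since the last recut. There are at least $\kappa a_\sigma$ of them, and $a_\sigma\le a(\sigma)\le3a_\sigma$ throughout. Writing $s=\delta a(\sigma)$ for the value just after such an insertion, that insertion pays
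$$O\Big(\frac{\delta}{\eta\kappa}\Big)\frac{\varphi(s)}s=O(\eta^{-4})\frac{\varphi(s)}s .$$
A point pays only for segments that have it in a side tree. Each such segment lies in a side tree of the next one, $\sigma'$, and that side tree has size less than $4\delta a(\sigma')\le a(\sigma')/3$. So the values of $s$ grow geometrically, and they exceed $1/2$ by (1). Each point pays $O(\eta^{-4})$ in total.

*(iii) A segment becomes stale through its base.* Spread the cost over the at least $\eta a_\sigma$ insertions that increased $a(\sigma)$ since the last recut. Each pays $O(\delta/\eta^2)\,\varphi(s)/s$. A point pays only for segments made of its own ancestors. By (1) and Fact 7, $O(1/\delta)$ of these have $s$ in any one range $[2^j,2^{j+1})$, and $j\ge-1$. Each point pays $O(\eta^{-2})$ in total.

Adding these costs proves (e). ∎

## 6 Lower Bounds

We now show that the depth, the average depth and the number of rotations in Theorem 1 are best possible in the senses stated below.

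### 6.1 Preliminaries

The first fact lets us prescribe separable clusterings. The second says that a set of small loss is close to a node.

**Fact 8.** Let $\mathcal C_1,\dots,\mathcal C_n$ be partitions of $\{1,\dots,N\}$ into intervals, each refining the next. There are $N$ points on a line for which all of them are separable.

*Proof.* Put a gap of $N^j$ between points $i$ and $i+1$, where $j$ is the first index at which they share a cluster, or $n+1$ if there is none. In $\mathcal C_j$, distances within clusters are at most $(N-1)N^j$, and distances between clusters are at least $N^{j+1}$. ∎

**Fact 9.** Let $|C|=n\ge2$, $0<s\le n/2$ and $t>0$. If
$$\mathrm{loss}(C)<s(n-s)\frac{t}{n+t}$$
in some tree, then that tree has an internal node $v$ with $|C\setminus v|<s$ and $|v\setminus C|<t$.

*Proof.* Let $v$ be a lowest node with $|C\setminus v|<s$. It contains more than $n/2\ge1$ points, so it is internal. Its two children and its complement divide $C$ into three parts, each of size at most $n-s$.

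The squares of the three sizes sum to at most $s^2+(n-s)^2$. So at least $s(n-s)$ pairs lie in different parts, and the LCA of each such pair contains $v$. If $|v\setminus C|\ge t$, each of them contributes at least $t/(n+t)$ to the loss, a contradiction. ∎

### 6.2 Depth

**Theorem 2.** For $0<\varepsilon<1$ and $N\sqrt\varepsilon\ge1$,
$$D(N,\varepsilon)=\big(1\pm O(\varepsilon^{1/4})\big)\sqrt{2/\varepsilon}\,\ln(N\sqrt\varepsilon)\pm O(1/\sqrt\varepsilon).$$
The lower bound holds for points on a line.

The hard instance has one growing cluster that absorbs a sequence of smaller ones. Consecutive small clusters are slightly too large to be joined to each other first. Each also forms early enough that the tree cannot afford to split it.

*Proof.* The upper bound is Theorem 1 with $\eta=\varepsilon^{1/4}$. For the lower bound we may assume that $\varepsilon$ is below an absolute constant.

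Put $k=h(1+7\sqrt h)$ and $\gamma=4\sqrt k$. For small $\varepsilon$ we have $\gamma\le1/2$ and
$$(1-\gamma)^2(1-4k)k^2>(1+\gamma)h^2. \tag{4}$$
Indeed, after division by $h^2$ the two sides are $1+6\sqrt h+O(h)$ and $1+4\sqrt h+O(h)$.

*The instance.* Let $a_0=\lceil2/k\rceil$, $b_i=\lceil ka_{i-1}\rceil$ and $a_i=a_{i-1}+b_i$. Then $ka_{i-1}\le b_i\le2ka_{i-1}$. We may assume $a_0\le N$, since otherwise the bound is trivial. Let $m$ be the largest index with $a_m\le N$.

Put $A_i=\{1,\dots,a_i\}$ and $B_i=A_i\setminus A_{i-1}$ for $i\le m$. Say that $A_i$ is *born* at time $a_i$ and that $B_i$ is born at time $k^{1/4}a_{i-1}$. Let $\mathcal C_\theta$ consist of the maximal sets born by time $\theta$, with all other points as singletons. By Fact 8, all these clusterings can be made separable.

The clustering $\mathcal C_\theta$ contains at most one $A_i$, of size at most $\theta$. Its sets $B_j$ have size at most $2k^{3/4}\theta$ each and at most $2k^{-1/4}\theta$ in total. So it has at most $(1+\gamma)\theta^2/2$ pairs within clusters.

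Each set is a cluster at the time of its birth. In any $\varepsilon$-pure tree, therefore,
$$\mathrm{loss}(A_i)\le(1+\gamma)h^2a_i^2,\qquad
\mathrm{loss}(B_i)\le(1+\gamma)h^2\sqrt k\,a_{i-1}^2<\frac{\gamma b_i^2}{4}. \tag{5}$$
The last step uses $(1+\gamma)h^2<k^2$, which follows from (4).

*A long chain of nodes.* For $1\le i\le m$, apply Fact 9 to $A_i$ with $s=(1-\gamma)b_i$ and $t=(1-\gamma)ka_i$. Since $ka_i/(1+k)\le b_i\le2ka_i$,
$$s(a_i-s)\frac t{a_i+t}\ge(1-\gamma)^2\frac{1-2k}{(1+k)^2}k^2a_i^2\ge(1-\gamma)^2(1-4k)k^2a_i^2 .$$
By (4) and (5), this exceeds $\mathrm{loss}(A_i)$. We obtain an internal node $v_i$ with
$$|A_i\setminus v_i|<(1-\gamma)b_i,\qquad|v_i\setminus A_i|<(1-\gamma)ka_i .$$

Let $i<m$ and write $b=b_{i+1}$, so that $ka_i\le b\le a_i/2$. Both $v_i$ and $v_{i+1}$ contain more than half of $A_i$, so one contains the other.

Suppose that $v_{i+1}\subseteq v_i$. Then $v_i$ contains more than $\gamma b$ and fewer than $(1-\gamma)b$ points of $B_{i+1}$. So at least $\gamma(1-\gamma)b^2\ge\gamma b^2/2$ pairs of $B_{i+1}$ have exactly one point in $v_i$. The LCA of each contains $v_i$, and hence more than $a_i/2\ge b$ points outside $B_{i+1}$. Each such pair contributes at least $1/2$ to $\mathrm{loss}(B_{i+1})$, contradicting (5).

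Thus $v_1\subsetneq\dots\subsetneq v_m$, and the depth is at least $m$. Finally, $a_i+1/k\le(1+k)(a_{i-1}+1/k)$ and $a_0+1/k\le4/k$. Since $a_{m+1}>N$,
$$m>\frac{\ln(kN/4)}{k}-1=\big(1-O(\sqrt h)\big)\frac{\ln(N\sqrt\varepsilon)}{h}-O(1/h).\qquad∎$$

To recover the formula in the introduction, let $D/\log N\to\infty$ and $N/D\to\infty$, and put $\varepsilon=c\,(\ln(N/D)/D)^2$ for a fixed $c>0$. Theorem 2 gives $D(N,\varepsilon)=(\sqrt{2/c}+o(1))D$. So depth $D$ eventually suffices if $c>2$ and does not if $c<2$.

### 6.3 Average Depth and Randomization

A random tree might be asked only for high *expected* purity against each fixed ground truth. The next bound holds under this weaker requirement.

**Theorem 3.** Let $\varepsilon\le1/96$ and $q=\lfloor(24\varepsilon)^{-1/2}\rfloor$. There are $N$ points on a line with the following property. If a random tree $S$ has $\mathbb E\,\mathrm{DP}(S,\mathcal C)\ge1-\varepsilon$ for every separable $\mathcal C$, then its expected average leaf depth is at least $q\lfloor\log_qN\rfloor/16$.

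*Proof.* Let $\ell=\lfloor\log_qN\rfloor$, and let $N'\ge N/2$ be the largest multiple of $q^\ell$ that is at most $N$.

For $0\le j<\ell$ and $2\le i\le q$, define a clustering as follows. Put $b=q^j$ and divide the first $N'$ points into $G=N'/(qb)$ consecutive groups of $qb$ points. In each group, the first $ib$ points form a cluster, called a *prefix*, and the rest form consecutive clusters of size $b$. Points beyond $N'$ are singletons. These clusterings are nested in the lexicographic order of $(j,i)$, so Fact 8 applies.

Fix $(j,i)$. The expected total loss of the $G$ prefixes is at most $\varepsilon Gq^2b^2/2$. Call a prefix *good* if its loss is at most $b^2/24$. The expected number of prefixes that are not good is at most $12\varepsilon q^2G\le G/2$.

Apply Fact 9 to a good prefix $P$ with $s=t=b/4$. The threshold there is at least $7b^2/144>b^2/24$. So some internal node differs from $P$ in fewer than $b/2$ points, and it has size at least $ib/2$.

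Two distinct prefixes with parameters $b\le b'$ differ in at least $b'$ points. This is clear if $b=b'$, and otherwise their sizes differ by at least $2b'-qb\ge b'$. The nodes obtained from distinct good prefixes are therefore distinct.

The sum of the leaf depths equals the sum of the sizes of the internal nodes. Its expectation is thus at least
$$\sum_{j<\ell}\sum_{i=2}^q\frac{N'}{2qb}\cdot\frac{ib}2\ \ge\ \frac{\ell N'q}{8}\ \ge\ \frac{\ell Nq}{16}.\qquad∎$$

Combine this with Theorem 1(d) at $\eta=\varepsilon^{1/4}$. For $\varepsilon\le1/96$ and $N\sqrt\varepsilon\ge1$, the optimal worst-case average leaf depth is
$$\Theta\Big(\frac{\log N}{\sqrt\varepsilon\,\log(1/\varepsilon)}\Big),$$
with or without randomization. At this setting, LARCH attains this bound and the bound of Theorem 2 with the same tree.

### 6.4 Rotations

Purity alone needs no rotations, by Fact 2. Small depth alone needs none either. Having both requires $\Omega(N)$ rotations, even for small constant purity and any sublinear depth.

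**Theorem 4.** Suppose that a possibly randomized online algorithm has expected purity at least $p$, at every time and against every separable clustering of the points seen so far. On some sequence of $N$ points on a line, its final depth $D$ and number of rotations $Q$ satisfy
$$\mathbb E[D+2Q]\ge p^2(N-1)/25 .$$

*Proof.* Present $x_0=0$ and then $x_t=4^{-t}$ for $1\le t\le n=N-1$. At time $t$, the pair $\{x_0,x_t\}$ together with singletons is a separable clustering. Its purity is $p_t=2/|\mathrm{LCA}(x_0,x_t)|$.

Call a step *active* if it uses a rotation or if its attachment increases the depth of $x_0$. The first step is active. A rotation changes the depth of $x_0$ by at most one, so at most $D+Q$ attachments increase it. The number $M$ of active steps is therefore at most $D+2Q$.

Consider a run of $w$ inactive steps, during which $x_0$ keeps the same ancestors. If $x_t$ is the $i$-th point of the run whose LCA with $x_0$ is the $j$-th ancestor of $x_0$, then $p_t\le2/(i+j)$. The pairs $(i,j)$ are distinct. Those with $i+j\le\sqrt w$ contribute at most $2\sqrt w$ in total, and so do the others.

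There are at most $M$ maximal runs, so the Cauchy–Schwarz inequality gives
$$\sum_tp_t\le M+4\sqrt{Mn}\le5\sqrt{Mn}.$$
Taking expectations and using Jensen's inequality, $pn\le5\sqrt{n\,\mathbb EM}$. ∎

## 7 Related Work

The closest work falls into three groups: purity guarantees, rebalancing of cluster trees, and balanced data structures.

Dendrogram purity is due to Heller and Ghahramani [7]. Kobren et al. [9] proved perfect purity for an online algorithm under separability and introduced the two kinds of rotation that motivate our question. GRINCH [10] extends perfect recovery to general linkage functions by grafting subtrees. Neither analysis bounds the depth. Our reference tree is the single linkage tree of the online nearest neighbor graph, and Fact 2 is only a convenient variant of the guarantee in [9]. The online algorithms of Rajagopalan et al. [12] target a different objective, and their time bounds either depend on the depth or assume a bound on it.

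The closest rebalancing result is by Knittel et al. [8]. Working offline, they make every split of a hierarchy at worst $1/3$ to $2/3$ while increasing Dasgupta's cost by a factor of at most $3/2$. Their rebalance operator lifts a descendant and groups the subtrees it passes, which is what regrouping does to one block. Their analysis does not address purity or online maintenance. Bateni et al. [1] bound the height of agglomerative trees for certain linkages, assuming low dimension and polynomial aspect ratio. One can also search a deep tree through a separate balanced index, as Brown and Truszkowski [4] do for phylogenies, but the cluster tree itself then remains deep. We know of no earlier quantitative tradeoff between depth and dendrogram purity.

Our construction borrows several classical ideas. Heavy children come from Sleator and Tarjan [14], and the pieces follow Frederickson's tree partitions [6]. The block trees combine treaps [13], biased search trees [2] and the promotions of deterministic skip lists [11]. Blocks whose size is proportional to the mass below them resemble exponential histograms [5]. The geometric charging is in the style of Blum and Mehlhorn [3].

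## 8 Conclusion

We determined the depth that a cluster tree needs in order to guarantee a given dendrogram purity on separable data, including the leading constant. LARCH approaches this depth online with a linear number of rotations, and no algorithm of sublinear depth can use asymptotically fewer.

Our cost measures are rotations and nearest neighbor queries. We have not optimized the bookkeeping time or evaluated the algorithm empirically. For random trees judged by expected purity, Theorems 1 and 3 determine the optimal maximum depth only up to a factor of $O(\log(1/\varepsilon))$, and we leave this gap open.
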